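# Low Rank Alone Does Not Identify Causal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Quantile Surface (LRQS) model writes the effect as an increasing function of a sum $a(X)+\sum_k b_k(X)q_k(U)$, and requires the sum to increase in the noise $U$. We ask whether the structural equation still identifies the causal direction without that requirement. For a broad class of mechanisms it does not: *every* cause distribution admits an exact reverse model, with rank bounded in terms of the mechanism alone. The class contains all smooth positive conditional densities on a compact rectangle, as well as standard models with Student or logistic noise. Under weak dependence, reverse rank two suffices, and two is optimal. No fixed rank suffices in general, because the required rank can grow polynomially with the signal-to-noise ratio. For logistic and Gaussian additive noise, we recover generic identifiability at all ranks when the cause ranges over the whole line, or when it is bounded and the link is the identity.

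## 1 Introduction

A functional causal model orients a pair of variables when its form holds in one direction and fails in the other. For additive, post-nonlinear and location-scale noise models, the reverse form holds only in exceptional cases (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Immer et al., 2023).

Kamimura and Pham (2026) extend these models to

$$Y=g\Big(a(X)+\sum_{k=1}^K b_k(X)q_k(U)\Big),\qquad U\sim\mathrm{Unif}(0,1),\quad U\perp X,\tag{1}$$

with an unknown increasing link $g$. They also assume:

**(M)** For each $x$, the argument of $g$ is strictly increasing in $U$.

Under (M) and local regularity conditions, they confine the cause marginals that admit a reverse model to locally finite-dimensional families. This holds for one free reverse basis function, or for any prescribed finite basis.

Their Remark 1 observes that (1) still defines a distribution without (M), although its quantiles need not factorize. This leaves a natural question: **does the low-rank equation itself distinguish cause from effect?** The question matters because (M) is a substantive assumption when $K\ge2$. Without it, (1) describes individuals who differ in several unobserved traits, such as a baseline and a sensitivity to $X$. With it, individuals keep the same ordering under every value of $X$.

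Our contributions are:

- We prove that, without (M), every cause marginal admits an exact reverse representation of rank two when dependence is weak. Rank one never has this property.
- We remove the weakness restriction. If a natural total dependence measure is finite, one finite rank serves all cause marginals.
- We prove a polynomial lower bound on that rank, and generic identifiability at all ranks for two additive models with an unbounded cause.
- We show that the unknown link is essential to the failure of identifiability.

For $Y=X+\varepsilon$ with logistic noise, the results are as follows. Here $L$ is the reverse rank and (M) is not imposed.

| Reverse class | Range of $X$ | Compatible cause marginals |
|---|---|---|
| Free link, $L=2$ | short interval | all |
| Free link, $L$ large enough | bounded interval | all |
| Free link, any finite $L$ | $\mathbb R$ | a meagre set |
| Identity link, any finite $L$ | bounded interval | a meagre set |

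## 2 Related work

The closest identifiability results are those of Kamimura and Pham (2026) and the quantile partial effect theory of Chen et al. (2026). Both restrict the conditional quantiles. An unrestricted structural equation exists in either direction (Hyvärinen and Pajunen, 1999), but that construction does not bound the rank. Tan et al. (2026) relax monotonicity for the different purpose of identifying counterfactuals.

Without (M), Eq. (1) is a transformed random coefficient model. Work on such models mainly assumes that a coefficient distribution exists and then identifies or estimates it (Beran et al., 1996; Breunig, 2018; Gaillac and Gautier, 2021). We study its existence. Approximation theorems for conditional densities, such as that of Norets (2010), let model size grow with accuracy. Our representations are exact at finite rank.

The link with the Radon transform is classical. Range theorems produce a possibly signed function from smooth projections (Helgason, 1965; Madych and Solmon, 1988). We need a probability density, uniformly over arbitrary and even singular cause marginals. Our inversion kernels are those of Cormack (1964), applied to a Khinchine-type decomposition into step functions. The new step is to choose the link so that the inverse is positive. Our lower bound follows the sign-pattern counting method of Warren (1968) and Alon et al. (1985).

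## 3 The model

Let $X\in I$ and $Y\in J$, where $I,J$ are open intervals, and fix a positive continuous conditional density $r(y\mid x)$. A *cause marginal* is any law $P_X$ on $I$ with a continuous, strictly increasing distribution function. The reverse conditional laws are

$$P_y(dx)\propto r(y\mid x)P_X(dx),$$

with distribution functions $F_y$. For all mechanisms below, $r(y\mid\cdot)$ is bounded, so $P_y$ is defined for every $y$.

**Definition 3.1 (Reverse class without monotonicity).** The family $(P_y)$ belongs to $\mathcal R_L$ if each $P_y$ is the law of $\tilde g(Z_y)$, where

$$Z_y=\tilde a(y)+\sum_{k=1}^L\tilde b_k(y)\theta_k,\qquad \theta_k=\tilde q_k(U).\tag{2}$$

All functions are continuous, and $\tilde g$ is strictly increasing on an interval containing the values of its argument. Let $\mathcal B(r;\mathcal R_L)$ be the set of cause marginals with $(P_y)\in\mathcal R_L$. Let $L^*(r)$ be the least $L$ for which this set contains **all** cause marginals, or $\infty$ if there is none.

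**Rank one is unchanged.** If $L=1$, then $\tilde b$ cannot vanish, since $P_y$ has no atoms. After a change of sign, we may replace $\theta$ by its increasing rearrangement, which restores (M). The question therefore begins at rank two.

## 4 Identifiability

**Assumption 1 (Finite total dependence).** There are positive continuous functions $A,B$, a continuous map $t:J\to[0,1]$, and $\ell\in C^3(I\times[0,1])$ such that

$$r(y\mid x)=A(x)B(y)e^{\ell(x,t(y))},\qquad \Lambda:=\int_I\max_{0\le t\le1}\big(|\ell_{xt}|+|\ell_{xtt}|\big)\,dx<\infty .$$

This assumption does not involve the cause marginal. When $t(y)=y$, the derivative $\ell_{xt}$ is the score variation that Kamimura and Pham require to be nonzero somewhere.

**Main message.** Under Assumption 1, removing (M) turns the exceptional set into the set of all marginals. Throughout, $C$ denotes an absolute positive constant that may change between occurrences.

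### 4.1 Weak dependence, $L=2$

**Theorem 1 (Every marginal at rank two).** *There is an absolute constant $\Lambda_0>0$ with the following property. Suppose Assumption 1 holds with $\Lambda\le\Lambda_0$. For every cause marginal, there are an increasing homeomorphism $\tilde g:\mathbb R\to I$ and a random vector $\theta$ with an almost everywhere positive density on $\mathbb R^2$ such that*

$$P_y=\mathrm{Law}\Big(\tilde g\big(\theta_1\cos t(y)+\theta_2\sin t(y)\big)\Big)\qquad\text{for all }y\in J .$$

*Moreover, $L^*(r)\le2$.*

*Proof sketch.* We seek a planar density with prescribed projections. We choose the link so that a reference law becomes symmetric and unimodal, has power tails, and decreases faster than the likelihood ratios vary. This law is the projection of a positive radial density. Inverting the remaining perturbation changes that density by at most half its value. See Appendices A.1–A.3.

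**Proposition 1 (Two is optimal).** *Under Assumption 1, if $r(y\mid x)$ depends on $x$, then some marginal with a smooth positive density lies outside $\mathcal B(r;\mathcal R_1)$.*

Thus $L^*(r)=2$ for every dependent mechanism in Theorem 1. The proof is in Appendix A.4.

**Remark 1.** Restricting $t$ to a short interval and rescaling makes $\Lambda$ small. Every law satisfying Assumption 1 therefore has reverse rank two locally in $y$. Without (M), no argument local in the conditioning variable can exclude the reverse model.

### 4.2 Arbitrary finite dependence

**Theorem 2 (Every marginal at finite rank).** *Under Assumption 1,*

$$L^*(r)\le3+C\Lambda e^{5\Lambda}.$$

*The functions $\tilde a,\tilde b_k$ can be chosen independently of the cause marginal.*

*Proof sketch.* Divide $[0,1]$ into short intervals. On each, hold most of the probability fixed and move the rest by the construction of Theorem 1. One link serves all intervals, and each interval costs two noise coordinates. See Appendix A.3.

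In particular, every positive $C^3$ joint density on a compact rectangle satisfies Eq. (1) exactly, at finite rank, **in both directions**.

### 4.3 Where identifiability survives

**Theorem 3 (No universal rank).** *Let $Y=X+\varepsilon$, with independent standard logistic or standard Gaussian noise.*

*(a) If $I$ has sufficiently large finite length $T$, then $L^*(r)\ge T^{1/4}/(\log T)^3$.*

*(b) If $I=\mathbb R$, then for each $L$ the densities in $\mathcal B(r;\mathcal R_L)$ are nowhere dense among probability densities in $L^1(\mathbb R)$.*

*Proof sketch.* A marginal can encode unrelated bit strings in the reverse laws at well-separated values of $y$. A finite sample of the noise vector preserves these strings, and counting sign patterns bounds how many a rank-$L$ model can encode. See Appendix A.5.

**Theorem 4 (Identity link).** *Let $I$ be bounded. Suppose that, for some sequence $y_1,y_2,\dots$, the functions $r(y_i\mid\cdot)$ are linearly independent over the polynomials in $x$. Regard positive elements of $C(\bar I)$ as unnormalized cause densities. Those admitting a representation (2) of some finite rank with $\tilde g(z)=z$ form a meagre set.*

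The hypothesis holds for both mechanisms of Theorem 3. The proof is in Appendix A.6.

**Scope of the assumptions.** Assumption 1 covers $Y=g(a(X)+b(X)\varepsilon)$ with Student noise, where $g$ is an increasing diffeomorphism and $a,\log b$ are $C^3$ with finite total variation. It also covers logistic noise with $b=1$. In both cases, $Y=\delta a(X)+\varepsilon$ has $\Lambda=O(\delta)$ as $\delta\to0$. For Gaussian noise and the same $a,b$, Theorem 2 applies on each bounded range of $y$. Appendix A.7 verifies these claims.

## 5 Limitations and conclusions

**Limitations.** The results concern population distributions. The latent variables we construct have heavy tails, and the curves $\tilde q$ are space-filling parametrizations of multidimensional noise. We do not determine the growth of $L^*$ between the polynomial lower bound and the exponential upper bound. Nothing here contradicts identifiability under (M), or challenges a score that fits the quantile surface directly.

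**Conclusion.** With an unknown link and two or more noise components, the low-rank structural equation can hold in reverse for every cause distribution. Monotonicity in the noise is therefore more than a device for reading off quantiles. A general identifiability theorem for this equation must use it, or some substitute for it.

## Appendix A: Theoretical details

### A.1 Two auxiliary lemmas

**Lemma 1.** *If the support $E$ of a probability measure $\mu$ on $\mathbb R^L$ is a finite union of linear subspaces, then $\mu$ is the law of $q(U)$ for a continuous $q:(0,1)\to\mathbb R^L$.*

*Proof.* We use the following theorem (Schoenfeld, 1975; Bogachev, 2007, Theorem 9.7.1). If a compact metric space is a continuous image of $[0,1]$, then every probability measure with full support on it is the image of Lebesgue measure under a continuous surjection from $[0,1]$.

Write $\mu=\sum_{m\ge1}\mu_m$, where $d\mu_m/d\mu$ is proportional to $2^{-m}\mathbf 1\{|\theta|\le m\}$, normalized pointwise to sum to one over $m$. The support of $\mu_m$ is $E\cap\{|\theta|\le m\}$, a finite union of concentric balls. The theorem gives a curve for each normalized $\mu_m$, and this curve visits $0$ at some time $u_m$. Traversing its parameter interval along $u_m\to1\to0\to u_m$ at constant speed gives a loop based at $0$ with the same law. Concatenate these loops on consecutive intervals of lengths $\mu_m(\mathbb R^L)$. ∎

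Write $\omega(w)=(\cos w,\sin w)$ and use polar coordinates $\theta=s\,\omega(\phi)$. For $n\in\mathbb Z$, define the polynomial $S_n$ by $S_n(\cos\beta)=\sin(|n|\beta)/\sin\beta$. For $\rho\ge0$, set

$$E_n(s,\rho)=\begin{cases}\dfrac1{\sqrt{\rho^2-s^2}}\Big(\dfrac{s}{\rho+\sqrt{\rho^2-s^2}}\Big)^{|n|},&s<\rho,\\[2mm]-S_n(\rho/s)/s,&s>\rho,\end{cases}\qquad k_n(s,\rho)=\frac{E_n(s,\rho)-E_n(s,0)}\pi .$$

Our Fourier transform is $\hat f(\xi)=\int e^{i\langle\xi,\theta\rangle}f(\theta)\,d\theta$.

**Lemma 2.** *As a tempered distribution, $e^{in\phi}k_n(s,\rho)$ has Fourier transform*

$$\Phi_{n,\rho}(\lambda\omega(w))=e^{inw}\int_0^\rho\big(e^{i\lambda z}+(-1)^ne^{-i\lambda z}\big)\,dz,\qquad\lambda>0 .$$

*Proof.* Invert $\Phi_{n,\rho}e^{-\delta\lambda}$ in polar coordinates, substituting $w\mapsto w+\pi$ in the second summand. Since $\int_0^\infty\sin(\lambda v)e^{-\delta\lambda}d\lambda=\operatorname{Re}(v+i\delta)^{-1}$, the result is

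$$\begin{aligned}&\frac1{2\pi^2}\int_0^{2\pi}e^{inw}\int_0^\infty\Big[\sin\big(\lambda(z-s\cos(w-\phi))\big)\Big]_{z=0}^{\rho}e^{-\delta\lambda}\,d\lambda\,dw\\&\qquad=\frac{e^{in\phi}}\pi\left[\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}\frac{\cos nw\;dw}{z+i\delta-s\cos w}\right]_{z=0}^{\rho}.\end{aligned}$$

Write $z+i\delta=s(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. By the Poisson kernel formula, the average over $w$ equals $2\zeta^{|n|}/(s(\zeta^{-1}-\zeta))$. Its modulus is at most

$$|(z+i\delta)^2-s^2|^{-1/2}\le|z^2-s^2|^{-1/2},$$

which is locally integrable in the plane and bounded at infinity. As $\delta\downarrow0$, its real part tends to $E_n(s,z)$. Indeed, $\zeta\to s/(z+\sqrt{z^2-s^2})$ if $s<z$, and $\zeta\to e^{-i\beta}$ with $\cos\beta=z/s$ if $s>z$. Dominated convergence finishes the proof. ∎

We have $|S_n(0)|\le1$ and $|S_n'(0)|\le|n|$, with $S_n'(0)=0$ for odd $n$. For $0\le v\le1$,

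$$|S_n(v)-S_n(0)|\le C|n|v,\qquad|S_n(v)-S_n(0)-vS_n'(0)|\le C(|n|v)^{4/3}.\tag{3}$$

For $v\le1/2$, these bounds follow from $|S_n'|\le C|n|$, $|S_n''|\le Cn^2$ and $\min(u,u^2)\le u^{4/3}$. For $v\ge1/2$, they follow from $|S_n|\le|n|$.

### A.2 Positive inversion

Let $P$ be a law on $I$ with a continuous, strictly increasing distribution function. Let $V:I\to[0,1]$ be continuous and nondecreasing. Write $\|\cdot\|$ for the largest supremum norm of a function and its first two derivatives. Call $\psi:[0,1]\times I\to\mathbb R$ *$\gamma$-small* if it is $C^2$ in its first argument and

$$\int\psi(w,x)P(dx)=0,\qquad\|\psi(\cdot,x)\|\le\gamma,\qquad\|\psi(\cdot,x)-\psi(\cdot,x')\|\le\gamma|V(x)-V(x')|$$

for all $w,x,x'$.

**Lemma 3.** *There is an absolute $\gamma_0>0$ for which the following holds. Given $P$ and $V$, there are an increasing homeomorphism $g:\mathbb R\to I$ and a positive density $p_0$ whose image under $g$ is $P$. For every $\gamma_0$-small $\psi$, there is an almost everywhere positive probability density on $\mathbb R^2$ under which $\langle\theta,\omega(w)\rangle$ has density*

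$$p_0(z)\big(1+\psi(w,g(z))\big)\qquad\text{for every }w\in[0,1].$$

*The maps $g$ and $p_0$ do not depend on $\psi$.*

*Proof.* After an increasing change of variable, we may assume that $P$ is uniform on $I=(-1,1)$.

**Step 1: the link.** Put $W(x)=V(|x|)-V(-|x|)$ and $\chi(z)=\min(|z|^{-3/4},|z|^{-5/4})$, so that $\int_0^\infty\chi=8$. Define an odd homeomorphism $g$ by

$$\int_0^{g(z)}e^{W}=\frac18\Big(\int_0^1e^W\Big)\int_0^z\chi .$$

The density $p_0=g'/2$ is a constant multiple of $\chi e^{-W\circ g}$. It is even, satisfies $\chi/C\le p_0\le C\chi$, and obeys

$$\frac{p_0(z)}{p_0(z')}\ge\Big(\frac{z'}z\Big)^{3/4}e^{W(g(z'))-W(g(z))},\qquad0<z<z'.\tag{4}$$

Let $\nu=-dp_0$ on $(0,\infty)$. Then $\nu$ has no atoms, $\nu(z,\infty)=p_0(z)$, and $\int\rho\,d\nu(\rho)=1/2$.

**Step 2: extension to all angles.** Let $\psi$ be $\gamma$-small. Extend it in $w$ by its second-order Taylor polynomials at $0$ and $1$. Multiply by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$, and periodize with period $2\pi$. Call the result $\bar\psi$, and set

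$$H(w,z)=p_0(z)\big[\bar\psi(w,g(z))+\bar\psi(w+\pi,-g(z))\big].$$

Then $H(w+\pi,-z)=H(w,z)$ and $\int H(w,z)\,dz=0$. For $w\in[0,1]$, we have $H(w,z)=p_0(z)\psi(w,g(z))$. For $0<z<z'$, Eq. (4) gives

$$\begin{aligned}\|H(\cdot,z)-H(\cdot,z')\|&\le C\gamma\Big[p_0(z)-p_0(z')+p_0(z')\big(W(g(z'))-W(g(z))\big)\Big]\\&\le C\gamma\big(p_0(z)-p_0(z')\big).\end{aligned}$$

Let $H_n(z)$ be the Fourier coefficients in $w$, and put $\langle n\rangle=1+|n|$. Cauchy–Schwarz and Parseval, with $\sum\langle n\rangle^{-4/3}<\infty$, yield

$$\sum_n\langle n\rangle^{4/3}|H_n(z)-H_n(z')|\le C\gamma\,\nu(z,z').$$

Since $H_n(\infty)=0$, the Radon–Nikodym theorem gives functions $a_n$ with

$$H_n(z)=\int_z^\infty a_n\,d\nu\quad(z>0),\qquad\sum_n\langle n\rangle^{4/3}|a_n|\le C\gamma\quad\nu\text{-a.e.}\tag{5}$$

Also $H_n(-z)=(-1)^nH_n(z)$. Conservation of mass therefore gives

$$\int\rho\,a_n(\rho)\,d\nu(\rho)=\int_0^\infty H_n(z)\,dz=0\qquad\text{for even }n.\tag{6}$$

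**Step 3: the inverse is positive.** Define

$$f_0(\theta)=\int k_0(s,\rho)\,d\nu(\rho),\qquad f_1(\theta)=\sum_ne^{in\phi}\int k_n(s,\rho)a_n(\rho)\,d\nu(\rho).$$

The function $f_1$ is real because $a_{-n}=\overline{a_n}$. The kernel $k_0=\mathbf 1\{s<\rho\}/(\pi\sqrt{\rho^2-s^2})$ has planar integral $2\rho$, so $f_0$ is a probability density. By (4),

$$f_0(\theta)\ge\frac{\nu(s,2s)}{2\pi s}\ge\frac{p_0(s)}{Cs}\ge\frac1C\min(s^{-7/4},s^{-9/4}).\tag{7}$$

For $\rho>s$ we have $|k_n|\le k_0+1/(\pi s)$. For $\rho<s$, Eq. (3) gives $|k_n|\le C|n|\rho/s^2$. Since $\int_0^s\rho\,d\nu\le\int_0^sp_0\le Cs^{1/4}$, Eq. (5) implies

$$\sum_n\int|k_na_n|\,d\nu\le C\gamma\big(f_0+s^{-7/4}\big).\tag{8}$$

Together with (7), this proves $|f_1|\le C\gamma f_0$ for $s\le1$.

For $s>1$, replace $k_n$ by $k_n^*=k_n+\rho S_n'(0)/(\pi s^2)$. This leaves $f_1$ unchanged, by (6) for even $n$ and by $S_n'(0)=0$ for odd $n$. From (3),

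$$|k_n^*|\le\begin{cases}k_0+C\langle n\rangle\rho\,s^{-2},&\rho>s,\\C\langle n\rangle^{4/3}\rho^{4/3}s^{-7/3},&\rho<s.\end{cases}$$

Integration by parts and $p_0(z)\le Cz^{-5/4}$ give

$$\int_s^\infty\rho\,d\nu\le Cs^{-1/4},\qquad\int_0^s\rho^{4/3}d\nu\le Cs^{1/12}.$$

Hence $|f_1|\le C\gamma(f_0+s^{-9/4})\le C\gamma f_0$ for $s>1$ as well. Choose $\gamma_0$ so that $|f_1|\le f_0/2$. Then $f=f_0+f_1$ is integrable and almost everywhere positive.

**Step 4: its projections.** Test Lemma 2 against a Schwartz function, integrate against $a_n\,d\nu$, and sum over $n$. Fubini's theorem applies by (8) on one side, and by (5) and $|\Phi_{n,\rho}|\le2\rho$ on the other. Treating $f_0$ in the same way, we obtain

$$\hat f(\lambda\omega(w))=\int_{\mathbb R}e^{i\lambda z}\big(p_0(z)+H(w,z)\big)\,dz$$

for almost every $w$ and $\lambda>0$. Both sides are continuous, so equality holds for all $w$ and $\lambda\ge0$, and for $\lambda<0$ by conjugation. At $\lambda=0$ it shows that $f$ has mass one. Uniqueness of characteristic functions gives the required projections. ∎

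### A.3 Proofs of Theorems 1 and 2

Fix $x_0\in I$. By absorbing functions of one variable into $A$ and $B$, we may assume $\ell(x,0)=\ell(x_0,t)=0$. Let $m(x)$ be the integrand defining $\Lambda$. Then

$$\|\ell_x(x,\cdot)\|\le m(x),\qquad\|\ell(x,\cdot)\|\le\Lambda .$$

The normalization of $r$ now shows that $A$, and hence $r(y\mid\cdot)$, is bounded.

Given a cause marginal, let $P(dx)\propto A(x)P_X(dx)$. Then $P_y(dx)=c(t(y),x)P(dx)$, where

$$c(t,x)=e^{\ell(x,t)-\kappa(t)},\qquad\kappa(t)=\log\int e^{\ell(x,t)}P(dx).$$

We have $|\kappa|,|\kappa'|\le\Lambda$ and $|\kappa''|\le\Lambda+\Lambda^2$. Consequently,

$$c(0,\cdot)=1,\quad c\ge e^{-2\Lambda},\quad\|c(\cdot,x)-1\|\le C\Lambda e^{3\Lambda},\quad\|c_x(\cdot,x)\|\le Ce^{3\Lambda}m(x).$$

Set $V(x)=\Lambda^{-1}\int_{\inf I}^xm$, or $V=0$ if $\Lambda=0$. Then $c-1$ is $\Delta$-small with $\Delta=C\Lambda e^{3\Lambda}$, whatever the marginal.

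**Proof of Theorem 1.** Choose $\Lambda_0$ so that $\Delta\le\gamma_0$, and apply Lemma 3 to $\psi=c-1$. Lemma 1 writes the resulting vector as $\tilde q(U)$ with $\tilde q$ continuous. ∎

**Proof of Theorem 2.** Let $\eta=e^{-2\Lambda}/2$, $N=\max(1,\lceil\Delta/(\eta\gamma_0)\rceil)$ and $t_j=j/N$. Each function

$$\psi_j(w,x)=\eta^{-1}\big[c(t_{j-1}+w/N,x)-c(t_{j-1},x)\big],\qquad1\le j\le N,$$

is $\gamma_0$-small. Lemma 3 gives planar densities $f^{(j)}$ with a common $g$ and $p_0$. Since $\psi_j(0,\cdot)=0$, the first marginal of $f^{(j)}$ is $p_0$.

We construct a process $Z(t)$ with density $p_t(z)=c(t,g(z))p_0(z)$ at each time. Draw $Z(0)$ from $p_0$. Given the construction up to $t_{j-1}$, with $Z(t_{j-1})=z$, choose one of two branches:

- With probability $\eta/c(t_{j-1},g(z))\in(0,1/2]$, set $\theta_{j1}=z$ and draw $\theta_{j2}$ from $f^{(j)}(z,\cdot)/p_0(z)$.
- Otherwise, set $\theta_{j1}=\theta_{j2}=0$.

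With $w_j(t)=\min(1,\max(0,Nt-j+1))$, put

$$Z(t)=Z(0)+\sum_{j=1}^N\big[(\cos w_j(t)-1)\theta_{j1}+\sin w_j(t)\,\theta_{j2}\big].$$

Suppose $Z(t_{j-1})$ has density $p_{t_{j-1}}$, and let $t\in[t_{j-1},t_j]$. On the first branch, $(\theta_{j1},\theta_{j2})$ has subdensity $\eta f^{(j)}$, and $Z(t)$ is its projection at angle $w_j(t)$. On the second branch, $Z$ stays fixed and has subdensity $p_{t_{j-1}}-\eta p_0$. The total density is

$$\eta p_0\big(1+\psi_j(w_j(t),g(\cdot))\big)+p_{t_{j-1}}-\eta p_0=p_t .$$

By induction, $g(Z(t(y)))$ has law $P_y$ for every $y$.

For each sequence of branches, the noise vector $(Z(0),(\theta_{j1},\theta_{j2})_j)$ is a linear function of $Z(0)$ and the drawn coordinates $\theta_{j2}$. These variables have an almost everywhere positive joint subdensity. The support of the noise vector is therefore a finite union of subspaces, and Lemma 1 applies. The rank is $2N+1\le3+C\Lambda e^{5\Lambda}$. ∎

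### A.4 Proof of Proposition 1

Here and below, $G_y$ is the distribution function of $Z_y$. It equals $F_y\circ\tilde g$ on the domain of $\tilde g$. Below that domain it is $0$, and above it is $1$, for all $y$.

**An obstruction to rank one.** Consider the homeomorphisms $F_{y'}\circ F_y^{-1}$ of $[0,1]$. In a rank-one model we may take $\tilde b>0$. Then $G_y(z)=G((z-\tilde a(y))/\tilde b(y))$, where $G$ is the continuous distribution function of $\theta$. Every composition $\Gamma$ of these homeomorphisms therefore satisfies $\Gamma\circ G=G\circ h$ for an increasing affine map $h$. It follows that $\Gamma(u)-u$ cannot take the signs $+,-,+$ at three increasing points.

**A marginal that violates it.** Choose $x_1<x_2$ such that $r(y\mid x_1)/r(y\mid x_2)$ is not constant in $y$. Take marginals with smooth positive densities converging weakly to $(\delta_{x_1}+\delta_{x_2})/2$. By continuity, there are $y_1,y_2,y_3$ whose limiting reverse laws give $x_1$ weights $\pi_1<\pi_2<\pi_3$.

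The derivative of $F_{y_j}\circ F_{y_i}^{-1}$ at $u$ is $dP_{y_j}/dP_{y_i}$ evaluated at the $u$-quantile of $P_{y_i}$. It converges to $\pi_j/\pi_i$ for $u<\pi_i$, and to $(1-\pi_j)/(1-\pi_i)$ for $u>\pi_i$. By Scheffé's lemma, these maps converge uniformly to the piecewise linear maps $\Gamma_{ij}$ whose only corner is $(\pi_i,\pi_j)$.

The composition $\Gamma_{23}\circ\Gamma_{12}=\Gamma_{13}$ has its only corner at $\pi_1$. The composition $\Gamma_{12}\circ\Gamma_{23}$ has a corner at $\pi_2$, since both factors are concave. Their commutator $\Psi$ is thus not the identity. As in Brin and Squier (1985), it is the identity near $0$ and $1$, because both factors are linear there. Replacing $\Psi$ by its inverse if needed, we may assume $\Psi(u)>u$ somewhere.

Since $\Gamma_{12}(u)>u$ on $(0,1)$, some power $\tau$ of $\Gamma_{12}$ moves an interval containing the support of $\Psi$ entirely to its right. The displacement of

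$$\Psi\circ(\tau\Psi^{-1}\tau^{-1})\circ(\tau^2\Psi\tau^{-2})$$

then takes the signs $+,-,+$. These strict inequalities persist for the approximating marginals, which are therefore eventually outside $\mathcal B(r;\mathcal R_1)$. ∎

### A.5 Proof of Theorem 3

Fix a large integer $d$, and put $M=d^4$ and $\delta=1/(200d^2)$. For $\sigma\in\{0,1\}^d$, define a continuous piecewise linear function $\Gamma_\sigma$ with $\Gamma_\sigma(0)=0$. On the first and second halves of $[(k-1)/d,k/d]$, its slopes are respectively

$$1+\frac{2k-1-d-\sigma_k}{5d}\qquad\text{and}\qquad1+\frac{2k-1-d+\sigma_k}{5d}.$$

The slopes are nondecreasing and lie in $[4/5,6/5]$, and $\Gamma_\sigma(1)=1$. Distinct strings give functions that differ by $1/(10d^2)=20\delta$ at some point.

Say that a family of laws *encodes* an array $(\sigma^1,\dots,\sigma^M)$ if there are points $y_i,y_i'$ such that

$$\sup_x\big|F_{y_i'}(x)-\Gamma_{\sigma^i}(F_{y_i}(x))\big|<\delta,\qquad i=1,\dots,M.\tag{9}$$

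**Lemma 4.** *If every array is encoded by some atomless family in $\mathcal R_L$, then $L\ge d/(C\log^2d)$.*

*Proof.* For each array, choose a representation and draw $n=\lceil\delta^{-2}\log(4M)\rceil$ independent copies of its noise vector. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform empirical error exceeding $\delta$ by $2e^{-2n\delta^2}$ (Massart, 1990). By a union bound, we can fix a sample for which all $2M$ empirical distribution functions $\hat G_{y_i},\hat G_{y_i'}$ have error at most $\delta$.

For each $i$, record the signs of all differences among the $2n$ sampled values of $Z_{y_i}$ and $Z_{y_i'}$. These signs determine the set

$$\{(\hat G_{y_i}(z),\hat G_{y_i'}(z)):z\in\mathbb R\}.$$

By (9), each point $(u,u')$ of this set satisfies $|u'-\Gamma_{\sigma^i}(u)|\le4\delta$. Since $G_{y_i}$ is continuous, its first coordinates come within $\delta$ of every point of $(0,1)$. Two arrays with the same signs therefore give functions within $12\delta$ of each other, and so must coincide.

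The recorded differences are at most $2Mn^2$ fixed quadratic polynomials in $v=nL+2M(L+1)$ variables, namely the sampled noise coordinates and the coefficient values. A collection of $m\ge v\ge2$ polynomials of degree at most $D$ in $v$ variables has at most $(50Dm/v)^v$ sign patterns (Matoušek, 2002, Theorem 6.2.1). If $m<v$, the trivial bound $3^v$ applies. In either case,

$$2^{Md}\le(200Mn^2)^v .$$

Since $n\le Cd^4\log d$, taking logarithms gives $d^5\le CLd^4\log^2d$. ∎

**Every array can be encoded by a marginal.** For both noise laws, $R(s)=p_\varepsilon(1-s)/p_\varepsilon(-s)$ is continuous and strictly increasing on $[0,1]$, with $R(0)<4/5$ and $R(1)>6/5$. Let $\mu_\sigma$ have quantile function

$$u\mapsto R^{-1}(\Gamma_\sigma'(u))+\tau u .$$

For small $\tau>0$, this law is absolutely continuous and supported in $[0,1]$. The normalized law $R\,d\mu_\sigma$ then has a distribution function within $\delta/2$ of $\Gamma_\sigma\circ F_{\mu_\sigma}$, because $R$ evaluated at this quantile function tends uniformly to $\Gamma_\sigma'$ as $\tau\downarrow0$.

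Put $y_i=y_0+3i\log d$ and $y_i'=y_i+1$. Let $\mu_i$ be the translate of $\mu_{\sigma^i}$ by $y_i$, and set

$$\mu(dx)=\sum_{i=1}^M\frac{\mu_i(dx)}{p_\varepsilon(y_i-x)}.$$

Each summand has mass at most $6$. The $i$th summand contributes $\mu_i$ and $R(x-y_i)\mu_i(dx)$ to the unnormalized reverse laws at $y_i$ and $y_i'$. Since $p_\varepsilon(s)\le Ce^{-|s|}$, all other summands together contribute mass $O(d^{-3})$. For large $d$, the normalized measure $\bar\mu$ therefore satisfies (9). As $p_\varepsilon$ is bounded, (9) is an open condition on the marginal in total variation.

**Part (a).** The construction fits inside $I$ with $d\ge(T/\log T)^{1/4}/C$. Mixing in a little of a positive density makes $\bar\mu$ a cause marginal and preserves (9). Lemma 4 gives

$$L^*(r)\ge\frac{T^{1/4}}{C(\log T)^{9/4}},$$

which implies the claim for large $T$.

**Part (b).** Given $L$, Lemma 4 provides, for large $d$, an array encoded by no atomless member of $\mathcal R_L$. Take any probability density $p$ and any $\beta\in(0,1)$. Since $(p_\varepsilon*p)(y)\to0$ as $y\to\infty$, the mixture $(1-\beta)p+\beta\bar\mu$ encodes this array when $y_0$ is large. So does an $L^1$ neighbourhood of that mixture. Every nonempty open set of densities thus contains a nonempty open subset disjoint from $\mathcal B(r;\mathcal R_L)$. ∎

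### A.6 Proof of Theorem 4

With the identity link, the variables $Z_y$ are bounded and span a space of dimension at most $L+1$. Each moment $m_n(y)=\mathbb E[X^n\mid Y=y]$ is therefore a polynomial in the coordinates of $Z_y$ in this space. These are the classical moment conditions for projections (Helgason, 1965).

Any $L+2$ polynomials in $L+1$ variables are algebraically dependent. Hence a nonzero polynomial of some degree $D$ vanishes at $(m_1(y),\dots,m_{L+2}(y))$ for all $y$. Let $N$ be the number of monomials of degree at most $D$ in $L+2$ variables. The $N\times N$ determinant of these monomials, evaluated at the moment vectors for $y_1,\dots,y_N$, must vanish.

After clearing denominators, this determinant is a nonzero polynomial, depending only on $(L,D)$, in the quantities

$$\int_Ix^nr(y_i\mid x)p(x)\,dx,\qquad0\le n\le L+2,\quad1\le i\le N .$$

By the independence hypothesis, the continuous linear map from $p\in C(\bar I)$ to these quantities is onto, and hence open. The determinant thus vanishes on a closed nowhere dense set of $p$. Taking the union over $(L,D)$ proves the theorem.

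For Gaussian noise, the hypothesis follows from the independence of the functions $e^{xy_i}$ over the polynomials. For logistic noise, $r(y_i\mid x)$ has infinitely many complex poles $x=y_i+(2k+1)\pi\sqrt{-1}$. These sets are disjoint for distinct $y_i$, and a nonzero polynomial can cancel only finitely many poles. ∎

### A.7 Mechanisms satisfying Assumption 1

Consider $Y=a(X)+b(X)\varepsilon$. For Student noise with $k$ degrees of freedom, put $y=-\cot\pi t$. Up to functions of $x$ alone or $y$ alone, the log-density is

$$\ell(x,t)=-\frac{k+1}2\log\big[k\,b(x)^2\sin^2\pi t+(\cos\pi t+a(x)\sin\pi t)^2\big].$$

For logistic noise with $b=1$, put $t=e^y/(1+e^y)$, which gives

$$\ell(x,t)=-2\log\big(1-t+te^{-a(x)}\big).$$

Both expressions are smooth functions of $(a,\log b,t)$ for $t$ in the closed interval $[0,1]$. By the chain rule, $\Lambda$ is at most a multiple of $\int_I(|a'|+|b'/b|)$. The multiple depends only on the noise law and on bounds for $|a|$ and $|\log b|$.

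For Gaussian noise, the same reasoning applies to $-(y-a)^2/(2b^2)$ on any bounded interval of $y$, and Appendix A.3 then applies to that interval. Finally, composing the response with an increasing diffeomorphism changes only $B$ and $t$, and leaves $\Lambda$ unchanged.
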